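\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Dimension of Non-Uniqueness]
{On the Dimension of Non-Uniqueness for a Linear Elliptic Equation with
$L^p$ Skew-Symmetric Coefficients and for its Adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

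\begin{abstract}
We consider the equation $-\dv(A\nabla y)=f$ in $H^1_0(\Omega)$, where
$\Omega\subset\R^N$ is a bounded Lipschitz domain, the symmetric part of $A$ is
bounded and uniformly positive, and the skew-symmetric part is in $L^p$,
$2\le p<\infty$. We ask which dimensions $m$ and $n$ the solution spaces of the
homogeneous equation and of its adjoint can have. Let $N\ge3$ and
$2^*=2N/(N-2)$. For $p<2^*$ every pair $(m,n)$, finite or not, occurs. For
$p\ge2^*$ the two dimensions cannot be finite and different. If also
$p\ge N-1$, which is then automatic for $N=3,4$, the possible pairs are exactly
$(0,0)$, $(0,\infty)$, $(\infty,0)$ and $(\infty,\infty)$. For $N=2$ each
dimension is $0$ or $\infty$. As an application we obtain, for $N\ge3$, an
optimal control problem in coefficients in which every control has exactly one
state and the optimal pair is nevertheless non-variational.
\end{abstract}

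\maketitle

The subject of this paper is the Dirichlet problem
\begin{equation}\label{0.1}
-\dv(A\nabla y)=f\ \text{ in }\Omega,\qquad y\in H^1_0(\Omega),\qquad A=S+K,
\end{equation}
where $S$ is symmetric, bounded and uniformly positive, and $K$ is
skew-symmetric and square integrable. It is the state equation of the optimal
control problem (OCP) of Horsin and Kogut \cite{HK}, in which one minimizes
\begin{equation}\label{0.2}
\cI(A,y)=\|y-y_d\|^2_{L^2(\Omega)}+\int_\Omega S\nabla y\cdot\nabla y\,dx
\end{equation}
over a compact class of matrices $A$. Two linear spaces govern that problem.
The space $L(A)$ of solutions to \eqref{0.1} with $f=0$ tells how many states
belong to one control. The space $L(A^t)$ contains the adjoint states of the
abnormal extremals, those with a zero multiplier in front of the cost
\cite[Section~4]{HK}. We ask:
\begin{center}
\emph{which pairs $(m,n)=\big(\dim L(A),\dim L(A^t)\big)$ are possible?}
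\end{center}
In particular, can the states of one control form a line? Does uniqueness of the
state imply uniqueness of the adjoint state, as the Fredholm alternative would
suggest?

Earlier work concerns whether uniqueness holds. Zhikov \cite{Zh} gave an
example of non-uniqueness and proved uniqueness when $\|K\|_{L^p}=o(p)$ as
$p\to\infty$. Surnachev \cite{Su} weakened this condition to
$e^{\gamma|K|}\in L^1$ for some $\gamma>0$. Such conditions do not distinguish
$K$ from $-K$, and they give $(m,n)=(0,0)$. In Zhikov's example the singular
solution has a free angular profile, subject to one linear constraint, and
Lemma~\ref{L1} below gives $(\infty,\infty)$. We know of no earlier example for
\eqref{0.1} with any other pair.

The closest results that we know concern other equations. Gusev, Korobkov,
Panov and Zamana \cite{GKPZ} constructed a bounded autonomous solenoidal field in
$\R^3$ whose continuity equation has unique $L^2$-solutions forward, but not
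backward, in time. A non-autonomous example appears in \cite{BC}. These examples
have no diffusion, and a bounded solenoidal drift cannot produce non-uniqueness
in \eqref{0.1}. For symmetric equations with singular weights, Chiarini and
Mathieu \cite{CM}, following Zhikov, discuss weights which split one point into
finitely many.

Our answer is stated in Section~\ref{S2}. For $N\ge3$ there is no restriction on
$(m,n)$ if $K$ is only required to be in $L^p$ with $p<2^*=2N/(N-2)$. At $p=2^*$
the equality $m=n$ is restored whenever both numbers are finite. For
$p\ge\max\{2^*,N-1\}$ only the values $0$ and $\infty$ remain, but the pair
$(0,\infty)$ occurs for every finite $p$. This is a complete classification in
dimensions three and four. For $N\ge5$ the range $2^*\le p<N-1$ is only partly
settled.

The examples rest on one mechanism. Several streams enter and leave a singular
set, and a solution may carry a different value along each streamline. This
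freedom is what makes $m$ and $n$ infinite in Zhikov's example. In
Section~\ref{S3} we construct skew-symmetric perturbations which force every
solution to be almost constant on a prescribed connected set. With their help,
each stream in Section~\ref{S4} carries a single number, and in Section~\ref{S5}
the freedom is removed from the outgoing streams only. The restrictions on
$(m,n)$ are proved in Section~\ref{S6}, by showing that when $m$ is finite the
relevant solutions can gain energy at no more than $m$ points.
Section~\ref{S7} returns to the OCP.

\section{Notation and Preliminaries}\label{S1}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded Lipschitz domain, all
spaces are real, and dimensions take values in
$\overline{\mathbb N}=\{0,1,\dots,\infty\}$. We write $\|\cdot\|_p$ for the
$L^p$-norm and $T_M(s)=\max\{-M,\min\{s,M\}\}$. The measurable symmetric matrix
$S$ satisfies $\alpha I\le S\le\beta I$ with $\alpha>0$. We give $H^1_0(\Omega)$
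the scalar product $(u,v)_S=\int S\nabla u\cdot\nabla v$ and the norm
$\|\cdot\|_S$. The letter $K$ always denotes a skew-symmetric $L^2$-matrix.

\medskip\noindent\textit{The skew-symmetric form.}
For $y\in H^1_0(\Omega)$ and $\varphi\in C^\infty_0(\Omega)$ put
\begin{equation}\label{1.1}
[y,\varphi]=[y,\varphi]_K=\int_\Omega K\nabla y\cdot\nabla\varphi\,dx .
\end{equation}

\begin{definition}[\cite{Zh,HK}]
The set $D(K)$ consists of those $y\in H^1_0(\Omega)$ for which $[y,\cdot\,]$ is
bounded in the norm of $H^1_0(\Omega)$. For such $y$ we extend $[y,\cdot\,]$ to
$H^1_0(\Omega)$ by continuity.
\end{definition}

Formula \eqref{1.1} remains valid for compactly supported Lipschitz $\varphi$.
Define $\cT:D(K)\to H^1_0(\Omega)$ by $(\cT y,\varphi)_S=[y,\varphi]$. This
operator is closed. Its domain contains $C_0^\infty(\Omega)$, and
\begin{equation}\label{1.2}
(\cT\varphi,y)_S=-[y,\varphi]\qquad
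\forall\,\varphi\in C^\infty_0(\Omega),\ y\in H^1_0(\Omega).
\end{equation}
A function $y$ solves \eqref{0.1} in the sense of distributions if and only if
$y\in D(K)$ and $(y+\cT y,\cdot\,)_S=f$. Thus
\[
L(A)=\ker(I+\cT),\qquad L(A^t)=\ker(I-\cT).
\]
Let $D_0$ be the closure of $C^\infty_0(\Omega)$ in the graph norm of $\cT$. The
\emph{negative (positive) index} of a quadratic form is the supremum of the
dimensions of the subspaces on which it is negative (positive) definite. The
next lemma is the real version of von Neumann's decomposition
\cite[Section~X.1]{RS}.

\begin{lemma}\label{L1}
We have $D(K)=D_0\oplus L(A)\oplus L(A^t)$. If $y=y_0+h_-+h_+$ is the
corresponding decomposition, then
\begin{equation}\label{1.3}
[y,y]=\|h_+\|_S^2-\|h_-\|_S^2 .
\end{equation}
Consequently, $\dim L(A)$ and $\dim L(A^t)$ are the negative and the positive
index of the form $[y,y]$ on $D(K)$.
\end{lemma}

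\begin{proof}
By \eqref{1.2} and $\cT h_\pm=\pm h_\pm$, the three subspaces are orthogonal in
the graph scalar product. Let $y\in D(K)$ be graph-orthogonal to $D_0$. Then
$[\cT y,\varphi]=-(\cT\varphi,\cT y)_S=(y,\varphi)_S$ for all
$\varphi\in C_0^\infty(\Omega)$. Hence $\cT y\in D(K)$ and $\cT^2y=y$, and
$y=\frac12(y-\cT y)+\frac12(y+\cT y)$ lies in $L(A)+L(A^t)$. In $(\cT y,y)_S$ the
terms containing $y_0$ cancel by \eqref{1.2}, which gives \eqref{1.3}. Finally,
\eqref{1.3} shows that $y\mapsto h_-$ is injective on every negative definite
subspace, and $y\mapsto h_+$ on every positive definite one.
\end{proof}

In particular these dimensions do not depend on $S$. We denote them by
\[
m(K)=\dim L(A),\qquad n(K)=\dim L(A^t)=m(-K).
\]
They do not change when $K$ is multiplied by a positive number. If $K$ has
compact support in $\Omega$, then the property $y\in D(K)$ and the value $[y,y]$
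depend only on the restriction of $y$ to a neighbourhood of $\supp K$. So in
this case $m$ and $n$ do not depend on $\Omega$, and they are invariant under
translations and dilations of $K$.

\begin{lemma}\label{L2}
If $K_1$ and $K_2$ have disjoint compact supports in $\Omega$, then
$m(K_1+K_2)=m(K_1)+m(K_2)$, and likewise for $n$.
\end{lemma}

\begin{proof}
Let $\zeta\in C_0^\infty(\Omega)$ equal $1$ near $\supp K_1$ and $0$ near
$\supp K_2$. Since $[y,\varphi]_{K_1}=[y,\zeta\varphi]_{K_1+K_2}$, we have
$D(K_1+K_2)=D(K_1)\cap D(K_2)$. Give $D(K_1)\times D(K_2)$ the form
$[y_1,y_1]_{K_1}+[y_2,y_2]_{K_2}$. The linear maps $y\mapsto(y,y)$ and
$(y_1,y_2)\mapsto\zeta y_1+(1-\zeta)y_2$ between the two spaces preserve the
forms, so the indices agree.
\end{proof}

\noindent\textit{Matrices which are smooth off a compact set.}
Let $K$ have compact support in $\Omega$ and be smooth outside a compact set
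$\Sigma\subset\Omega$. Off $\Sigma$ put $(\dv K)_i=\sum_j\partial_jK_{ij}$, which
is a solenoidal field. If $v\in H^1(\Omega)$, $\varphi\in C_0^\infty(\Omega)$ and
$\nabla\varphi=0$ near $\Sigma$, then
\begin{equation}\label{1.4}
\int K\nabla v\cdot\nabla\varphi=-\int v\,\dv K\cdot\nabla\varphi .
\end{equation}
If $\varphi$ itself vanishes near $\Sigma$, both sides equal
$\int\varphi\,\dv K\cdot\nabla v$. Moreover, for $y\in D(K)$, formula \eqref{1.1}
holds for each $\varphi\in H^1_0(\Omega)$ which agrees with a smooth function
near $\Sigma$.

\section{Setting of the Problem and Main Results}\label{S2}

For $2\le p<\infty$, our problem is to describe the set
\[
\mathfrak P(N,p)=\big\{(m(K),n(K))\ :\ K\in L^p(\Omega)\text{ skew-symmetric}\big\}
\subset\overline{\mathbb N}^{\,2}.
\]
We begin with two existence results.

\begin{theorem}\label{T1}
Let $N\ge3$, $x_0\in\Omega$, and let $m,n\ge0$ be integers. There is a
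skew-symmetric matrix $K$, supported in a small ball centred at $x_0$ and smooth
outside $x_0$, such that
\begin{equation}\label{2.1}
|K(x)|\le C|x-x_0|^{1-N/2}\log\frac1{|x-x_0|}
\end{equation}
in this ball, $m(K)=m$ and $n(K)=n$. In particular, $K\in L^p(\Omega)$ for all
$p<2^*$.
\end{theorem}

\begin{theorem}\label{T2}
Let $N\ge3$. There is a skew-symmetric matrix $K\in\bigcap_{p<\infty}L^p(\Omega)$
with compact support such that $m(K)=0$ and $n(K)=\infty$.
\end{theorem}

The exponent $2^*$ in Theorem~\ref{T1} cannot be reached in any dimension.

\begin{theorem}\label{T3}
Assume that either $N=2$ and $K\in L^2(\Omega)$, or $N\ge3$ and
$K\in L^{2^*}(\Omega)$. If $m(K)<\infty$, then:
\begin{enumerate}
\item[(i)] $[y,y]\ge0$ for every bounded $y\in D(K)$; in particular, $L(A)$
contains no non-zero bounded function;
\item[(ii)] $m(K)\le n(K)$;
\item[(iii)] $m(K)=0$, provided that also $K\in L^{N-1}(\Omega)$. This extra
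assumption holds automatically for $N\le4$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C1}
For $N\ge3$,
\[
\mathfrak P(N,p)=
\begin{cases}
\overline{\mathbb N}^{\,2}, & 2\le p<2^*,\\
\{0,\infty\}^2, & \max\{2^*,N-1\}\le p<\infty,
\end{cases}
\]
and for $p\ge2^*$ each pair in $\mathfrak P(N,p)$ with two finite entries has
equal entries. Moreover, $\mathfrak P(2,p)\subset\{0,\infty\}^2$ for all $p\ge2$.
\end{corollary}

\begin{proof}
The restrictions follow from Theorem~\ref{T3} applied to $K$ and $-K$. For
existence, place the matrices of Theorems~\ref{T1} and~\ref{T2}, or their
negatives, in disjoint balls and use Lemma~\ref{L2}.
\end{proof}

\begin{remark}
Thus $\mathfrak P(3,p)$ and $\mathfrak P(4,p)$ are determined for all $p$, with
transitions at $p=6$ and $p=4$. We do not decide whether $0<m(K)<\infty$ is
possible when $N\ge5$ and $2^*\le p<N-1$. By Theorem~\ref{T3}(i), all non-zero
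elements of $L(A)$ would then be unbounded. We also do not decide whether
$(0,\infty)$ occurs for $N=2$.
\end{remark}

\section{On skew-symmetric perturbations which enforce a Poincar\'e inequality}
\label{S3}

A fine shear flow whose stream matrix has size $\kappa$ acts, in the direction
of the flow, like a diffusion of size $\kappa^2$ (see \cite{FP}). We need a
version of this effect which applies to all solutions and all directions at
once. We obtain it from the disjoint straight pipes, or Mikado flows, of Daneri
and Sz\'ekelyhidi \cite{DS}.

\begin{lemma}\label{L3}
For $N\ge3$ there is a constant $C_N$ with the following property. Let $U$ be a
bounded Lipschitz domain, $K_0$ a skew-symmetric matrix smooth on $\overline U$,
and $\kappa\in C_0^\infty(U)$. Let $P$ be a continuous seminorm on $L^2(U)$ such
that
\begin{equation}\label{3.1}
P(v)\le\|\kappa\nabla v\|_{L^2(U)}\qquad\forall\,v\in H^1(U).
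\end{equation}
Then there is a skew-symmetric $K'\in C_0^\infty(U)$ with $|K'|\le C_N|\kappa|$
such that
\begin{equation}\label{3.2}
P(v)\le C_N\big(\|G\|_{L^2(U)}+\|\nabla v\|_{L^2(U)}\big)
\end{equation}
whenever $v\in H^1(U)$, $G\in L^2(U;\R^N)$ and
$\dv\big((K_0+K')\nabla v\big)=\dv G$ in $U$.
\end{lemma}

\begin{proof}
Take disjoint closed intervals $I_1,\dots,I_N\subset(0,1)$. Let $W_j$ be a smooth
$\Z^N$-periodic function, independent of $\xi_j$, with mean $0$ and mean square
$1$, and supported where $\xi_l\in I_j+\Z$ for all $l\ne j$. Since $N\ge3$, these
supports are disjoint. The field $W=(W_1,\dots,W_N)$ therefore satisfies
\[
\dv W=0,\qquad W\cdot\nabla W_j=0,\qquad W_jW=W_j^2e_j .
\]
Also $W=\dv B$ for the smooth periodic skew-symmetric matrix
$B_{jl}=\Delta^{-1}(\partial_lW_j-\partial_jW_l)$. We show that
$K'=\kappa(x)B(\lambda x)$ works for some $\lambda\in\mathbb N$. For this matrix,
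\[
b_\lambda:=\dv(K_0+K')=\dv K_0+\lambda\kappa W(\lambda x)+B(\lambda x)\nabla\kappa .
\]
Given $\psi\in C_0^\infty(U)$, put
$\varphi_\lambda=\lambda^{-1}W_j(\lambda x)\psi$. Then, uniformly in $U$,
\[
b_\lambda\cdot\nabla\varphi_\lambda=\kappa W_j^2(\lambda x)\,\partial_j\psi
+\psi\big(\dv K_0+B(\lambda x)\nabla\kappa\big)\cdot(\nabla W_j)(\lambda x)
+O(\lambda^{-1}).
\]
The mean of $\nabla W_j$ is zero. By integration by parts, the mean of
$\sum_iB_{il}\partial_iW_j$ equals that of $W_lW_j$, which is $\delta_{lj}$. Hence
\begin{equation}\label{3.3}
b_\lambda\cdot\nabla\varphi_\lambda\rightharpoonup\partial_j(\kappa\psi)
\quad\text{weakly in }L^2(U).
\end{equation}

Let $C'=\sum_j\|\nabla W_j\|_\infty$, and suppose that \eqref{3.2} with the
constant $2C'$ fails for every $\lambda$. We then have solutions
$(v_\lambda,G_\lambda)$ with $P(v_\lambda)=1$ and
$\|G_\lambda\|_2+\|\nabla v_\lambda\|_2\le1/(2C')$. By \eqref{3.1}, $P$ vanishes
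on constants, so we may take $v_\lambda$ with zero mean. Along a subsequence,
$v_\lambda\to v$ weakly in $H^1(U)$ and strongly in $L^2(U)$, and $P(v)=1$. As in
\eqref{1.4},
\[
-\int v_\lambda b_\lambda\cdot\nabla\varphi_\lambda
=\int G_\lambda\cdot\nabla\varphi_\lambda .
\]
By \eqref{3.3} this gives
$|\int\kappa\psi\,\partial_jv|\le\|\nabla W_j\|_\infty\|\psi\|_2/(2C')$ for all
$\psi$ and $j$. Thus $\|\kappa\nabla v\|_2\le1/2$, which contradicts \eqref{3.1}.
So we can take $C_N=\max\{2C',\|B\|_\infty\}$.
\end{proof}

\section{Example with prescribed finite dimensions}\label{S4}

In this section we prove Theorem~\ref{T1}, with $x_0=0$. Let $i$ run from $1$ to
$m+n+2$. Put $\Phi_i=-1/(m+1)$ for $i\le m+1$ and $\Phi_i=1/(n+1)$ otherwise, so
that $\sum_i\Phi_i=0$. The $i$-th stream will carry the flux $\Phi_i$ into the
origin. The streams must be finely interlaced in order to satisfy \eqref{2.1},
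and each must be connected in order to apply Lemma~\ref{L3}.

\medskip
Step~1. \emph{Periodic networks.} Choose open intervals $I_i$ with disjoint
closures in $(0,1)$, and let
\[
J_i=\{\xi\in\R^N:\ \text{at least $N-1$ coordinates of $\xi$ lie in }I_i+\Z\}.
\]
These sets have disjoint closures, because $2(N-1)>N$. Fix a smooth periodic
function $\sigma$, $0\le\sigma\le1$, equal to $1$ on $\bigcup_iJ_i$ and supported
very close to this set. Fix also smooth periodic functions $\chi_i$ such that
$\chi_i=\delta_{il}$ on $J_l$ and $\nabla\chi_i=0$ on $\supp\sigma$.

We shall use a standard Poincar\'e inequality. If
$\mathcal O'\Subset\mathcal O$ are annuli centred at $0$, then for all large
$\lambda$
\begin{equation}\label{4.1}
\inf_{c\in\R}\int_{J_i\cap\lambda\mathcal O'}|v-c|^2
\le C\lambda^2\int_{J_i\cap\lambda\mathcal O}|\nabla v|^2 .
\end{equation}
To see this, let $\tilde v$ be multilinear on the lattice cubes, with
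$\tilde v(z)$ equal to the mean of $v$ over $z+I_i^N$ for $z\in\Z^N$. The set
$J_i\cap(z+(0,2)^N)$ is a connected finite union of open boxes. The Poincar\'e
inequality on it gives
\[
\int_{J_i\cap(z+(0,1)^N)}|v-\tilde v|^2+\int_{z+(0,1)^N}|\nabla\tilde v|^2
\le C\int_{J_i\cap(z+(0,2)^N)}|\nabla v|^2 .
\]
Now sum over the cubes meeting $\lambda\mathcal O'$, and apply the Poincar\'e
inequality in $\lambda\mathcal O'$ to $\tilde v$.

\medskip
Step~2. \emph{The streams.} Put
\[
\rho(r)=\frac{r^{1-N/2}}{\log(1/r)},\qquad \Psi(x)=\rho(|x|)\frac{x}{|x|}.
\]
Since $r\rho'/\rho\to1-N/2<0$ as $r\to0$, the map $\Psi$ is a diffeomorphism of a
small punctured ball onto the exterior of a large ball. All singular values of
$D\Psi$ are comparable to $\rho/r$, where $r=|x|$. The bounded functions
$X_i=\chi_i\circ\Psi$ belong to $H^1$ near the origin, since
\begin{equation}\label{4.2}
\int|\nabla X_i|^2\le C\int_0\Big(\frac{\rho}{r}\Big)^2r^{N-1}\,dr
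=C\int_0\frac{dr}{r\log^2(1/r)}<\infty .
\end{equation}

We identify a vector field $b$ with the $(N-1)$-form $\iota_b\,dx$. We identify
skew-symmetric matrices with $(N-2)$-forms in such a way that $\dv$ corresponds
to the exterior derivative. Let $\omega$ be the closed form corresponding to
$\bar b=-x/(|\mathbb S^{N-1}|\,|x|^N)$. It is the pull-back of a form on the unit
sphere under $x\mapsto x/|x|$, so $\Psi^*\omega=\omega$.

Choose smooth functions $f_i$ with $f_i(s+1)=f_i(s)+1$ and
$\supp f_i'\subset I_i+\Z$, and put $F_i(\xi)=(f_i(\xi_1),\dots,f_i(\xi_N))$.
Outside $J_i$ the rank of $DF_i$ is less than $N-1$, so $F_i^*\omega=0$ there.
The map $F_i-\mathrm{id}$ is periodic. Hence, for large $|\xi|$, the homotopy
formula for $H_t=\mathrm{id}+t(F_i-\mathrm{id})$ gives
$F_i^*\omega=\omega+d\alpha_i$, where
\[
\alpha_i(\xi)=\int_0^1\omega(H_t\xi)\big(F_i\xi-\xi,\,DH_t\,\cdot\,,\dots,
DH_t\,\cdot\,\big)\,dt,\qquad|\alpha_i(\xi)|\le C|\xi|^{1-N}.
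\]
Let the field $b_i$ and the matrix $B_i$ correspond to $\Psi^*F_i^*\omega$ and
$\Psi^*\alpha_i$. In a small punctured ball, $b_i$ vanishes outside
$\Psi^{-1}(J_i)$, and
\begin{equation}\label{4.3}
b_i=\bar b+\dv B_i,\qquad |b_i|\le Cr^{1-N},\qquad
|B_i|\le C\rho^{1-N}\Big(\frac\rho r\Big)^{N-2}=Cr^{1-N/2}\log\frac1r .
\end{equation}
Let $K_0$ be $\sum_i\Phi_iB_i$ multiplied by a smooth cut-off function which is
supported in this ball and equals $1$ near $0$. Then $K_0$ satisfies
\eqref{2.1}. Since $\sum_i\Phi_i=0$, we have $\dv K_0=\sum_i\Phi_ib_i$ near the
origin.

\medskip
Step~3. \emph{The matrix $K$.} From now on $k$ is large. Put $r_k=10^{-k}$ and
\[
U_k=\{r_k<|x|<6r_k\},\qquad E_{i,k}=\{3r_k<|x|<4r_k\}\cap\Psi^{-1}(J_i).
\]
The shells $U_k$ are disjoint. Let $c_{i,k}=c_{i,k}(v)$ denote the mean of $v$
over $E_{i,k}$. Fix $\tau\in C_0^\infty(1,6)$ with $\tau=1$ on $[2,5]$, and let
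\[
\kappa_k(x)=r_k^{1-N/2}\,\tau(|x|/r_k)\,\sigma(\Psi(x)).
\]
Since $\rho(tr_k)/\rho(r_k)\to t^{1-N/2}$, we can use \eqref{4.1} with
$\lambda=\rho(r_k)$ and with annuli independent of $k$. After the change of
variables $\xi=\Psi(x)$ it reads
\[
r_k^{-N/2}\max_i\|v-c_{i,k}\|_{L^2(E_{i,k})}\le C\|\kappa_k\nabla v\|_{L^2(U_k)} .
\]
Apply Lemma~\ref{L3} in $U_k$, taking for $P$ the left-hand side divided by $C$,
and call the resulting matrix $K_k$. We set
\[
K=K_0+\sum_{k>k_0}K_k
\]
with $k_0$ large. This matrix is smooth outside $0$ and satisfies \eqref{2.1}.
Note that $\nabla X_i=0$ on the supports of all $b_l$ and of all $K_k$, $k>k_0$.

\medskip
Step~4. \emph{Every $v\in D(K)$ has one value on each stream.} Let
$\eta_k(x)=\eta(|x|/r_k)$, where $\eta$ is smooth, equal to $1$ on $[0,3]$ and to
$0$ on $[4,\infty)$. Then $\|\nabla\eta_k\|_2\le Cr_k^{N/2-1}$. Hence
\begin{equation}\label{4.4}
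\eta_kw\to0\ \text{ in }H^1_0(\Omega)
\end{equation}
for every bounded $w$ which is of class $H^1$ near $0$.

Let $v\in D(K)$ and $G=S\nabla\cT v$, so that $\dv(K\nabla v)=\dv G$. The numbers
$\e_k=\|G\|_{L^2(U_k)}+\|\nabla v\|_{L^2(U_k)}$ tend to zero. By \eqref{4.3}, the
function $b_i\cdot\nabla\eta_k$ has integral $1$, is bounded by $Cr_k^{-N}$, and
vanishes outside $E_{i,k}$. Therefore \eqref{3.2}, the bound
$|K_k|\le Cr_k^{1-N/2}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{4.5}
\int F(v)\,b_i\cdot\nabla\eta_k=F(c_{i,k})+O(\e_k),\qquad
\int|K_k|\,|\nabla v|\,|\nabla\eta_k|=O(\e_k)
\end{equation}
for every Lipschitz function $F$. Applying \eqref{1.4} to $K_0$, we obtain
\begin{align*}
[v,X_i(\eta_k-\eta_l)]&=-\Phi_i(c_{i,k}-c_{i,l})+O(\e_k+\e_l),\\
[v,\eta_k]&=-\sum_i\Phi_ic_{i,k}+O(\e_k).
\end{align*}
The left-hand sides tend to zero as $k,l\to\infty$, by \eqref{4.2} and
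\eqref{4.4}. So the limits $c_i(v)=\lim_kc_{i,k}$ exist and define a linear map
\[
c:D(K)\to\Pi:=\Big\{c\in\R^{m+n+2}:\ \sum_i\Phi_ic_i=0\Big\}.
\]
Next let $F_M(s)=\int_0^sT_M$. Using in turn \eqref{4.4}, the identity
$K\nabla v\cdot\nabla v=0$, and \eqref{1.4} with \eqref{4.5}, we find
\begin{align*}
[v,T_M(v)]&=\lim_k\,[v,(1-\eta_k)T_M(v)]\\
&=-\lim_k\int K\nabla F_M(v)\cdot\nabla\eta_k=\sum_i\Phi_iF_M(c_i(v)).
\end{align*}
Letting $M\to\infty$, we arrive at
\begin{equation}\label{4.6}
[v,v]=\frac12\sum_i\Phi_i\,c_i(v)^2\qquad\forall\,v\in D(K).
\end{equation}

\medskip
Step~5. \emph{The map $c$ is onto.} Given $(a_i)\in\Pi$, let
$u=\eta_{k_0}\sum_ia_iX_i\in H^1_0(\Omega)$. The function $g=\dv K\cdot\nabla u$
is smooth outside $0$ and vanishes in a punctured neighbourhood of $0$, so it is
bounded. Split $\varphi\in C_0^\infty(\Omega)$ as
\[
\varphi=(1-\eta_k)\varphi+\varphi(0)\eta_k+\eta_k(\varphi-\varphi(0)),\qquad k>k_0 .
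\]
The first term contributes $\int(1-\eta_k)\varphi g$ to $[u,\varphi]$. The second
contributes $-\varphi(0)\sum_i\Phi_ia_i=0$. The gradient of the third is
uniformly bounded and its support shrinks to a point, so its contribution tends
to zero. Hence $[u,\varphi]=\int\varphi g$. Thus $u\in D(K)$, and clearly
$c_i(u)=a_i$.

By \eqref{4.6}, the indices of $[v,v]$ on $D(K)$ are therefore those of
$\sum_i\Phi_ic_i^2$ on $\Pi$. A vector lies in $\Pi$ exactly when its first $m+1$
entries and its last $n+1$ entries have the same mean. The form is then the
variance of the second group minus the variance of the first. Its negative index
is $m$ and its positive index is $n$. In view of Lemma~\ref{L1}, this proves
Theorem~\ref{T1}.\qed

\section{Example of one-sided uniqueness with coefficients in every $L^p$}
\label{S5}

Here we prove Theorem~\ref{T2}. To gain integrability we spread the singularity
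over a Cantor set, a device used by Balci, Diening and Surnachev \cite{BDS} for
the Lavrentiev gap. After a translation and a dilation we may assume that
$\Omega$ contains a large ball centred at $0$. Put $d=N-2$ and write
$x=(z,r\cos\phi,r\sin\phi)$ with $z\in\R^d$. Let $e_r,e_\phi$ be the polar unit
vectors.

\medskip
Step~1. \emph{The Cantor set.} Generation $0$ consists of the cube $[0,1]^d$. To
obtain generation $k+1$, divide each cube of generation $k$ into $2^{(k+1)d}$
equal cubes and shrink each of these ten times about its centre. Let $l_k$ be
the side length in generation $k$, so that $l_{k+1}=2^{-k-1}l_k/10$. The cubes of
generation $k$ have total volume $\vartheta^k$, where $\vartheta=10^{-d}$. Their
concentric dilates $10Q$ have disjoint interiors.

Let $E$ be the limit set and $\Sigma=E\times\{0\}\subset\R^N$. Let $\mu$ be the
probability measure on $E$ which gives the mass $\vartheta^{-k}l_k^d$ to each
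cube of generation $k$. Counting cubes, we get for $l_{k+1}\le r\le l_k$
\begin{equation}\label{5.1}
\mu(B_r(z))\le C\vartheta^{-k}r^d,\qquad
\big|\{z:\dist(z,E)\le3r\}\big|\le C\vartheta^k .
\end{equation}

\medskip
Step~2. \emph{The streams.} Let $\gamma\ge0$ be smooth, supported in the unit
ball of $\R^d$, and of integral $1$. Define
\[
w_0=\int r^{-d}\gamma\Big(\frac{z-z'}r\Big)\,d\mu(z'),\qquad
w=\int r^{-d}\,\frac{z-z'}r\,\gamma\Big(\frac{z-z'}r\Big)\,d\mu(z').
\]
Then $\partial_rw_0+\dv_zw=0$, and $V=w+w_0e_r$ vanishes where $\dist(z,E)>r$.
Let $\tau$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put
\[
K_0=-\tau(r)\cos\phi\,\big(V\otimes e_\phi-e_\phi\otimes V\big).
\]
This matrix is smooth outside $\Sigma$. Since $V$ is solenoidal in the variables
$(z,r)$,
\[
b:=\dv K_0=r^{-1}\sin\phi\;V\qquad\text{for }r<1/2 .
\]
By \eqref{5.1}, $|V|\le C\vartheta^{-k}$ for $l_{k+1}\le r\le l_k$.

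For a cube $Q$ of generation $k\ge1$, let $\eta_Q=\zeta_Q(z)\eta(r/l_k)$. Here
$\eta$ is smooth and non-increasing, $\eta=1$ on $[0,1]$ and $\eta=0$ on
$[2,\infty)$. The function $\zeta_Q$ is a rescaled fixed cut-off, equal to $1$ on
$6Q$ and supported in $7Q$. In one generation the $\eta_Q$ have disjoint supports,
their sum equals $1$ near $\Sigma$, and
\begin{equation}\label{5.2}
\sum_Q\|\nabla\eta_Q\|_2^2\le C\vartheta^k .
\end{equation}
On $\supp\eta_Q$ the field $V$ vanishes unless $z\in5Q$. Therefore
\begin{equation}\label{5.3}
b\cdot\nabla\eta_Q=r^{-1}\sin\phi\;w_0\,\partial_r\eta_Q,\qquad
|b\cdot\nabla\eta_Q|\le C\vartheta^{-k}l_k^{-2}.
\end{equation}
Up to a null set, this function can be negative only on the domain
\[
U_Q'=\{z\in\operatorname{int}5Q,\ l_k<r<2l_k,\ 0<\phi<\pi\}.
\]

\medskip
Step~3. \emph{The matrix $K$.} The domains
\[
U_Q=\{z\in\operatorname{int}7Q,\ l_k/2<r<3l_k,\ -\pi/4<\phi<5\pi/4\},
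\]
taken over all cubes of all generations $k\ge1$, are disjoint. Choose
$\kappa_Q\in C_0^\infty(U_Q)$ with $0\le\kappa_Q\le\vartheta^{-k/2}$ and
$\kappa_Q=\vartheta^{-k/2}$ on $U_Q'$. Let $c_Q$ be the mean of $v$ over $U'_Q$.
All the $U'_Q$ are similar to one Lipschitz domain. So a fixed multiple of
$\vartheta^{-k/2}l_k^{-1}\|v-c_Q\|_{L^2(U'_Q)}$ satisfies \eqref{3.1} with
$\kappa=\kappa_Q$. Let $K_Q$ be the matrix given by Lemma~\ref{L3}, and set
$K=K_0+\sum_QK_Q$.

This matrix has compact support and is smooth outside $\Sigma$. For every finite
$p$,
\[
\int|K|^p\le C_p\sum_k\vartheta^{-kp}l_k^2<\infty,
\]
because $l_k\le2^{-k^2/2}$. For $v\in D(K)$ and $G=S\nabla\cT v$, inequality
\eqref{3.2} gives
\begin{equation}\label{5.4}
\vartheta^{-k}l_k^{-2}\int_{U'_Q}|v-c_Q|^2\le C\int_{U_Q}\big(|G|^2+|\nabla v|^2\big).
\end{equation}

\medskip
Step~4. \emph{We show that $m(K)=0$.} Fix $v\in D(K)$ and $M>0$. With sums taken
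over generation $k$, put
\[
\varphi_k=T_M(v)-\sum_Q\eta_Q\big(T_M(v)-T_M(c_Q)\big),\qquad
F_Q(s)=\int_{c_Q}^s\big(T_M(t)-T_M(c_Q)\big)\,dt .
\]
Then $0\le F_Q(s)\le(s-c_Q)^2/2$. By \eqref{5.2}, $\varphi_k\to T_M(v)$ in
$H^1_0(\Omega)$. Since $\varphi_k$ is locally constant near $\Sigma$,
\begin{align*}
[v,\varphi_k]&=-\sum_Q\int K\nabla F_Q(v)\cdot\nabla\eta_Q\\
&=\sum_Q\int F_Q(v)\,b\cdot\nabla\eta_Q-\sum_Q\int K_Q\nabla F_Q(v)\cdot\nabla\eta_Q .
\end{align*}
No other $K_{Q'}$ enters here. Indeed, $\eta_Q=1$ on $U_{Q'}$ if $Q'$ is a proper
descendant of $Q$, and $\eta_Q=0$ on $U_{Q'}$ for all other $Q'\ne Q$.

Let $\e_k^2=\int_{\{r<3l_k\}}(|G|^2+|\nabla v|^2)$, so that $\e_k\to0$. By
\eqref{5.3} and \eqref{5.4}, the first sum in the last line is at least
$-C\e_k^2$. By \eqref{5.2}, the second is at most
$CM\vartheta^{-k/2}\vartheta^{k/2}\e_k$ in absolute value. Hence
$[v,T_M(v)]\ge0$. Letting $M\to\infty$, we get $[v,v]\ge0$.

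\medskip
Step~5. \emph{We show that $n(K)=\infty$.} Choose a non-zero
$g\in C_0^\infty(5\pi/4,7\pi/4)$ with $\int g\sin\phi\,d\phi=0$. Choose also a
Lipschitz function $\chi$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For
a cube $Q$ of generation $k\ge1$, put
\[
u_Q=\eta_Q\,g(\phi)\,\chi\big(\dist(z,E)/r\big).
\]
This function is bounded and locally Lipschitz outside $\Sigma$, and
$|\nabla u_Q|\le C/r$. By \eqref{5.1},
\[
\int|\nabla u_Q|^2\le C\sum_j\vartheta^j\log(l_j/l_{j+1})<\infty .
\]
Since $\Sigma$ lies in a plane of codimension two, $u_Q\in H^1_0(\Omega)$. The
function $u_Q$ vanishes on every $U_{Q'}$. Therefore
$\dv K\cdot\nabla u_Q=g\,b\cdot\nabla\eta_Q$, which is bounded.

Let $Q'$ run over a generation $j>k$, and pick points $x_{Q'}\in Q'\times\{0\}$.
Split $\varphi\in C_0^\infty(\Omega)$ as
\[
\varphi=\Big(1-\sum_{Q'}\eta_{Q'}\Big)\varphi+\sum_{Q'}\varphi(x_{Q'})\eta_{Q'}
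+\sum_{Q'}\eta_{Q'}\big(\varphi-\varphi(x_{Q'})\big).
\]
By \eqref{1.4}, \eqref{5.3} and the choice of $g$, we have $[u_Q,\eta_{Q'}]=0$.
The last sum has uniformly bounded gradient and is supported in $\{r\le2l_j\}$.
Letting $j\to\infty$, we obtain
\[
[u_Q,\varphi]=\int\varphi\,g\,b\cdot\nabla\eta_Q .
\]
Thus $u_Q\in D(K)$. Since $\sin\phi<0$ on $\supp g$, formula \eqref{5.3} gives
$[u_Q,u_Q]=\int g^2\eta_Q\,b\cdot\nabla\eta_Q>0$. For distinct cubes of one
generation the mixed brackets vanish. So the positive index is at least the
number of cubes in any generation. Theorem~\ref{T2} is proved.\qed

\section{On matrices for which $L(A)$ is finite-dimensional}\label{S6}

We write $\cA y=-\dv(A\nabla y)$ and $\cA^ty=-\dv(A^t\nabla y)$. Put
$A_k=S+K\mathbf 1_{\{|K|\le k\}}$. Let $R_k,R_k^*:H^{-1}(\Omega)\to H^1_0(\Omega)$
be the solution operators for $A_k$ and $A_k^t$, which are uniformly bounded. We
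pass to a subsequence along which $R_k^*f\rightharpoonup R^*f$ in $H^1_0(\Omega)$
for every $f$. The bounded operator $R^*$ satisfies
\begin{equation}\label{6.1}
\cA^tR^*f=f,\qquad\|R^*f\|_S^2\le\langle f,R^*f\rangle,\qquad
R^*\cA^t\varphi=\varphi\quad\forall\,\varphi\in C_0^\infty(\Omega).
\end{equation}
The last identity holds because $A_k^t\nabla\varphi\to A^t\nabla\varphi$ in $L^2$.

The skew-symmetric part disappears when an equation with bounded coefficients is
tested with a function of its solution. Hence Stampacchia's estimate \cite{St}
holds with a constant independent of $k$. Together with its dual form it reads
\begin{equation}\label{6.2}
\|R_k^*f\|_\infty\le C\|f\|_\infty,\qquad\|R_kf\|_1\le C\|f\|_1
\qquad\forall\,f\in L^\infty(\Omega).
\end{equation}

Let $\Theta$ be the class of smooth functions $\theta$ with $\theta(0)=0$,
$0\le\theta'\le1$ and $\theta'\in C_0^\infty(\R)$. The next result says that a
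local energy inequality holds away from finitely many points. The truncation
estimates in its proof are those of the $L^1$-theory \cite{BBG}.

\begin{proposition}\label{P1}
Let $K\in L^2(\Omega)$, $m=m(K)<\infty$ and $y\in D(K)$. Let $\cM$ be an algebra
of bounded Lipschitz functions on $\R^N$ which contains the constants and
separates the points of $\overline\Omega$. Assume that either
\begin{enumerate}
\item[(a)] $y$ is bounded, or
\item[(b)] each $\eta\in\cM$ satisfies
$\big\||K||\nabla\eta|\psi\big\|_2\le C_\eta\|\nabla\psi\|_2$ for all
$\psi\in H^1_0(\Omega)$.
\end{enumerate}
Then there is a set $Z\subset\overline\Omega$ of at most $m$ points such that
\begin{equation}\label{6.3}
[y,\zeta\theta(y)]\ge\int\theta(y)\,K\nabla y\cdot\nabla\zeta
\end{equation}
for all $\theta\in\Theta$ and all Lipschitz $\zeta\ge0$ which vanish near $Z$.
\end{proposition}

\begin{proof}
For $\eta\in\cM$ and $\psi\in H^1_0(\Omega)\cap L^\infty(\Omega)$, put $w=\eta y$ and
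\begin{equation}\label{6.4}
\ell_\eta(\psi)=\langle\cA y,\eta\psi\rangle+\int yA\nabla\eta\cdot\nabla\psi
-\int\psi A\nabla y\cdot\nabla\eta .
\end{equation}
By the product rule, $\ell_\eta(\psi)=\int A\nabla w\cdot\nabla\psi$ for
$\psi\in C_0^\infty(\Omega)$. We can write
$\ell_\eta(\psi)=\int G\cdot\nabla\psi+\int g\psi$ with $G\in L^2$ and $g\in L^1$.
In case (b) we can and do take $g=0$.

\medskip
Step~1. \emph{Definition of $Z$.} Consider the linear functional
\[
\Lambda_\eta(f)=\int f\eta y-\ell_\eta(R^*f),\qquad f\in L^\infty(\Omega).
\]
We claim that $\Lambda_\eta(f)=0$ whenever $\int fh=0$ for all $h\in L(A)$. The
annihilator of $\cA^tC_0^\infty(\Omega)$ is $L(A)$. So for such $f$ there are
$\varphi_j\in C_0^\infty(\Omega)$ with $\cA^t\varphi_j\to f$ in $H^{-1}(\Omega)$.
By \eqref{6.1}, $\varphi_j\to u:=R^*f$ in $H^1_0(\Omega)$. In case (b) it is enough
to pass to the limit in $\ell_\eta(\varphi_j)=\langle\cA^t\varphi_j,w\rangle$.

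In case (a), recall that $u$ is bounded by \eqref{6.2}. Take a smooth $F$ with
$F'\in C_0^\infty(\R)$ and $F(s)=s$ for $|s|\le\|u\|_\infty+1$. Then
\[
\ell_\eta(F(\varphi_j))=\langle\cA^t\varphi_j,F'(\varphi_j)w\rangle
-\int wF''(\varphi_j)\,S\nabla\varphi_j\cdot\nabla\varphi_j .
\]
Here $F''(\varphi_j)\nabla\varphi_j\to0$ in $L^2$. Since $w$ is bounded, the last
integral tends to zero and $F'(\varphi_j)w\to w$ in $H^1_0(\Omega)$. The functions
$F(\varphi_j)$ are uniformly bounded and tend to $u$ in $H^1_0(\Omega)$. In the
limit, $\ell_\eta(u)=\int fw$, as claimed.

Thus the linear map $\eta\mapsto\Lambda_\eta$ has rank at most $m$. Let $Z$ be the
set of common zeros in $\overline\Omega$ of the functions in its kernel.
Evaluations at distinct points are linearly independent on $\cM$, so $Z$ has at
most $m$ points. By a partition of unity, it suffices to prove \eqref{6.3} when
$\zeta$ has compact support in $\{\eta>0\}$ for some $\eta$ with $\Lambda_\eta=0$.
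We fix such $\zeta$ and $\eta$.

\medskip
Step~2. \emph{Approximation of $w=\eta y$.} We construct
$w_k\rightharpoonup w$ in $H^1_0(\Omega)$ and $\delta_k\to0$ such that
\begin{equation}\label{6.5}
\Big|\int A_k\nabla w_k\cdot\nabla\psi-\ell_\eta(\psi)\Big|
\le\delta_k\big(\|\nabla\psi\|_2+\|\psi\|_\infty\big)
\quad\forall\,\psi\in H^1_0(\Omega)\cap L^\infty(\Omega).
\end{equation}
Let $v_k=R_k(-\dv G+T_k(g))$. For $f\in L^\infty(\Omega)$, estimate \eqref{6.2} and
the equality $\Lambda_\eta=0$ give
\[
\int fv_k=\int G\cdot\nabla R_k^*f+\int T_k(g)R_k^*f
\longrightarrow\ell_\eta(R^*f)=\int fw .
\]
In case (b) the sequence $v_k$ is bounded in $H^1_0(\Omega)$, and we take $w_k=v_k$.

In case (a), for $k\ge j$, \eqref{6.2} shows that $v_k$ is within $L^1$-distance
$C\|g-T_j(g)\|_1$ of $R_k(-\dv G+T_j(g))$. For fixed $j$ the latter sequence is
bounded in $H^1_0(\Omega)$. Hence $\{v_k\}$ is precompact in $L^1$, and $v_k\to w$
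in $L^1$. Let $M>M_0:=\|w\|_\infty$. Testing the equation for $v_k$ with
$T_M(v_k)$ shows that these truncations are bounded in $H^1_0(\Omega)$. So both
$T_M(v_k)$ and $T_{M_0}(v_k)$ tend weakly to $w$. Testing with their difference
now gives
\begin{equation}\label{6.6}
\int_{\{M_0<|v_k|<M\}}|\nabla v_k|^2\to0 .
\end{equation}
Take $F$ as in Step~1, but with $F(s)=s$ for $|s|\le M_0+1$, and put
$w_k=F(v_k)$. Then $w_k\rightharpoonup w$ in $H^1_0(\Omega)$. The test function
$F'(v_k)\psi$ yields
\begin{align*}
\int A_k\nabla w_k\cdot\nabla\psi
={}&\int F'(v_k)\big(G\cdot\nabla\psi+T_k(g)\psi\big)\\
&+\int\psi F''(v_k)\,(G-S\nabla v_k)\cdot\nabla v_k .
\end{align*}
Since $F'(v_k)\to1$ boundedly in measure, \eqref{6.5} follows from \eqref{6.6}.

\medskip
Step~3. \emph{Passage to the limit.} Put $\xi=\zeta/\eta$, and put $y_k=w_k/\eta$
near $\supp\zeta$. We use $\psi_k=\xi\theta(y_k)$ in \eqref{6.5}. These functions
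are uniformly bounded and tend weakly to $\xi\theta(y)$ in $H^1_0(\Omega)$, so
$\ell_\eta(\psi_k)\to\ell_\eta(\xi\theta(y))$. Moreover,
\[
A_k\nabla w_k\cdot\nabla\psi_k=\zeta\theta'(y_k)\,S\nabla y_k\cdot\nabla y_k
+\xi y_k\theta'(y_k)\,A_k\nabla\eta\cdot\nabla y_k
+\theta(y_k)\,A_k\nabla w_k\cdot\nabla\xi .
\]
The integral of the first term is lower semicontinuous. The functions $\theta(s)$
and $s\theta'(s)$ are bounded, and $A_k\to A$ in $L^2$. So each of the other two
terms is a product of a strongly and a weakly convergent sequence in $L^2$.
Therefore
\[
\int\Big(\zeta\theta'(y)S\nabla y\cdot\nabla y+\xi y\theta'(y)A\nabla\eta\cdot\nabla y
+\theta(y)A\nabla(\eta y)\cdot\nabla\xi\Big)\le\ell_\eta(\xi\theta(y)).
\]
When we insert \eqref{6.4}, the terms containing $yA\nabla\eta$ cancel. What
remains is
\[
\int\zeta\theta'(y)S\nabla y\cdot\nabla y+\int\theta(y)A\nabla y\cdot\nabla\zeta
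\le\langle\cA y,\zeta\theta(y)\rangle .
\]
Subtracting $(y,\zeta\theta(y))_S$ from both sides, we obtain \eqref{6.3}.
\end{proof}

The matrices of Section~\ref{S4} show that the set $Z$ cannot be omitted in
general. The exponent $2^*$ enters when we remove it.

\begin{lemma}\label{L4}
Let either $N=2$, or $N\ge3$ and $K\in L^{2^*}(\Omega)$. If $y\in D(K)$ satisfies
the conclusion of Proposition~\ref{P1} with a finite set $Z$, then $[y,y]\ge0$.
\end{lemma}

\begin{proof}
We extend $y$ and $K$ by zero outside $\Omega$.

Case~1: $N\ge3$. Let $Z_r$ be the $r$-neighbourhood of $Z$. Take
$0\le\zeta_r\le1$ with $\zeta_r=0$ on $Z_r$, $\zeta_r=1$ outside $Z_{2r}$, and
$|\nabla\zeta_r|\le C/r$. Then $\zeta_r\theta(y)\to\theta(y)$ in $H^1_0(\Omega)$ as
$r\to0$, and $\|\nabla\zeta_r\|_N\le C$. Since $1/2^*+1/2+1/N=1$, the right-hand
side of \eqref{6.3} is at most $C\|K\|_{2^*}\|\nabla y\|_{L^2(Z_{2r})}$ in absolute
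value, and this tends to zero. Hence $[y,\theta(y)]\ge0$. Letting
$\theta'\uparrow1$, we get $[y,y]\ge0$.

Case~2: $N=2$. For $z\in Z$ we have
\[
\int_0^1\Big(\operatorname*{osc}_{\partial B_r(z)}y\Big)^2\,\frac{dr}r
\le2\pi\|\nabla y\|_2^2 .
\]
So there are compact sets $E_{z,j}\subset(0,1/j)$ of positive measure, and numbers
$a_{z,j}$, such that $|y-a_{z,j}|<1/j$ on $\partial B_r(z)$ for all
$r\in E_{z,j}$. Along a subsequence, $a_{z,j}\to a_z\in[-\infty,\infty]$. If
$z\in\partial\Omega$, all small circles contain an arc outside $\Omega$, and so
$a_z=0$. Define the Lipschitz functions
\[
\eta_{z,j}(x)=\frac{|E_{z,j}\cap(|x-z|,\infty)|}{|E_{z,j}|},\qquad
\zeta_j=1-\sum_{z\in Z}\eta_{z,j}.
\]
Let $\theta\in\Theta$ be constant near each $a_z$. For large $j$ we have
$\zeta_j\ge0$, and $\theta(y)=\theta(a_z)$ a.e.\ on $\{\nabla\eta_{z,j}\ne0\}$. The
function
\[
\psi_j=\zeta_j\theta(y)+\sum_{z\in Z\cap\Omega}\theta(a_z)\eta_{z,j}\in H^1_0(\Omega)
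\]
then has gradient $\zeta_j\nabla\theta(y)$, and \eqref{6.3} says that
$[y,\psi_j]\ge0$. Hence $[y,\theta(y)]\ge0$. Now let $\theta'\uparrow1$ off the
finite set $\{a_z\}$. Since $\nabla y=0$ a.e.\ on each level set, $\theta(y)\to y$
in $H^1_0(\Omega)$, and $[y,y]\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
(i) Apply case (a) of Proposition~\ref{P1}, with the algebra of all bounded
Lipschitz functions, and then Lemma~\ref{L4}. For the last assertion, recall that
$[h,h]=-\|h\|_S^2$ for $h\in L(A)$.

(ii) Let $u=R^*f$. By \eqref{6.1}, $u\in D(K)$ and
$[u,u]=\|u\|_S^2-\langle f,u\rangle\le0$. If $f$ is bounded, so is $u$, and (i)
gives $[u,u]=0$. By density and the continuity of $R^*$, this equality holds for
all $f\in H^{-1}(\Omega)$. Now take $f=(h,\cdot\,)_S$ with $h\in L(A)$, and write
$u=u_0+h_-+h_+$ as in Lemma~\ref{L1}. Then
\[
h=(I-\cT)u=(I-\cT)u_0+2h_- .
\]
By \eqref{1.2}, $(I-\cT)u_0$ is orthogonal to $L(A)$, so $h_-=h/2$. Formula
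\eqref{1.3} now gives $\|h_+\|_S=\|h\|_S/2$. Thus $h\mapsto h_+$ is a linear
injection of $L(A)$ into $L(A^t)$.

(iii) Let $\cM$ consist of all bounded Lipschitz functions which satisfy the
inequality in (b). This is an algebra containing the constants. We show that it
separates points by using cut-off functions which vary only on good slices. A
similar idea, with spheres, is used by Bella and Sch\"affner \cite{BS}.

Put $p=2$ if $N=2$, $p=6$ if $N=3$, and $p=N-1$ if $N\ge4$. Given a coordinate
$x_i$ and an interval, Fubini's theorem provides a subset $E$ of this interval,
of positive measure, such that $\|K\|_{L^p(\{x_i=t\})}$ is bounded for $t\in E$.
The H\"older and Sobolev inequalities in dimension $N-1$ give
\[
\int_{\{x_i=t\}}|K|^2\psi^2\le C\int_{\{x_i=t\}}|\nabla\psi|^2
\qquad\forall\,t\in E,\ \psi\in C_0^\infty(\Omega).
\]
Hence $\eta(x)=|E\cap(-\infty,x_i)|$ belongs to $\cM$, and such functions separate
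points. By Proposition~\ref{P1} and Lemma~\ref{L4}, $[y,y]\ge0$ on all of $D(K)$.
Thus $m(K)=0$.
\end{proof}

\section{Example of a non-variational optimal solution with unique states}
\label{S7}

By Theorems~\ref{T1} and~\ref{T2}, the state equation can be uniquely solvable
while its adjoint is not. In this case $L(A^t)$ determines the error in the cost
\eqref{0.2} that is made by approximating $K$ with bounded matrices.

\begin{proposition}\label{P2}
Let $m(K)=0$, $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$. Let $\{p_j\}$ be an
orthonormal basis of $L(A^t)$ for $(\cdot,\cdot)_S$. Let $K_k\to K$ in $L^2$ be
bounded skew-symmetric matrices, and let $y_k$ be the states of $S+K_k$. Then
\eqref{0.1} has exactly one solution $y$, $y_k\rightharpoonup y$ in
$H^1_0(\Omega)$, and
\[
\lim_{k\to\infty}\cI(S+K_k,y_k)-\cI(A,y)=[y,y]=\frac14\sum_j\langle f,p_j\rangle^2 .
\]
\end{proposition}

\begin{proof}
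We have $\|y_k\|_S^2=\langle f,y_k\rangle$, so the sequence is bounded. Each of its
weak cluster points solves \eqref{0.1}, and $L(A)=\{0\}$. Hence
$y_k\rightharpoonup y$ in $H^1_0(\Omega)$, $y_k\to y$ in $L^2$, and
$\|y_k\|_S^2\to\langle f,y\rangle=\|y\|_S^2+[y,y]$. Write $y=y_0+h_+$ as in
Lemma~\ref{L1}. By \eqref{1.2},
$\langle f,p_j\rangle=(y+\cT y,p_j)_S=2(h_+,p_j)_S$. It remains to apply
\eqref{1.3}.
\end{proof}

Following \cite{HK}, we call an optimal pair \emph{non-variational} if
$[y,y]\ne0$. The admissible class of \cite{HK}, with $\alpha=\beta=1$, with the
majorant $K$ and with the compact set $\{tK:0\le t\le1\}$, is
\[
\mathfrak A_{ad}=\{I+tK:\ 0\le t\le1\}.
\]

\begin{corollary}\label{C2}
Let $N\ge3$, let $K$ be the matrix of Theorem~\ref{T2}, and let
$0\ne h\in L(I-K)$. Consider the OCP \eqref{0.1}--\eqref{0.2} on
$\mathfrak A_{ad}$ with $f=-\Delta h$ and $y_d=0$. Every admissible control has
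exactly one state. The only optimal pair is $(I+K,h/2)$, and it is
non-variational. If bounded skew-symmetric matrices $K_k$ converge in $L^2$ to
$tK$, $0\le t\le1$, then the costs of $I+K_k$ tend to a limit which exceeds the
optimal value by at least $\frac14\|\nabla h\|_2^2$.
\end{corollary}

\begin{proof}
We have $m(tK)=0$ for $t\ge0$, and $\cT h=h$. So the only state of $I+tK$ is
$h/(1+t)$. Its cost is $(\|h\|_2^2+\|\nabla h\|_2^2)/(1+t)^2$, which is least
exactly at $t=1$. There $[h/2,h/2]=\frac14\|\nabla h\|_2^2>0$. By
Proposition~\ref{P2}, the approximate costs tend to
\[
\frac{\|h\|_2^2}{(1+t)^2}+\frac{\|\nabla h\|_2^2}{1+t}
\ge\frac14\|h\|_2^2+\frac12\|\nabla h\|_2^2 .\qedhere
\]
\end{proof}

\begin{remark}
The non-variational example in \cite[Section~5]{HK} uses a modified cost and a
control with many states. Corollary~\ref{C2} needs neither. It is also suggested
in \cite[Section~6]{HK} that the failure of the identity $[y,y]=0$ may produce a
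non-zero element of $L(A)$. By Lemma~\ref{L1} it produces one in $L(A)$ or in
$L(A^t)$, and by Theorem~\ref{T2} the first of these spaces can be trivial.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BDS} A.~Kh.~Balci, L.~Diening and M.~Surnachev,
\emph{New examples on Lavrentiev gap using fractals}, arXiv:1906.04639.

\bibitem{BS} P.~Bella and M.~Sch\"affner,
\emph{Local boundedness and Harnack inequality for solutions of linear
nonuniformly elliptic equations}, Comm. Pure Appl. Math. \textbf{74} (2021),
453--477.

\bibitem{BBG} Ph.~B\'enilan, L.~Boccardo, T.~Gallou\"et, R.~Gariepy, M.~Pierre and
J.~L.~V\'azquez, \emph{An $L^1$-theory of existence and uniqueness of solutions of
nonlinear elliptic equations}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)
\textbf{22} (1995), 241--273.

\bibitem{BC} F.~Bouchut and G.~Crippa,
\emph{Uniqueness, renormalization, and smooth approximations for linear transport
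equations}, SIAM J. Math. Anal. \textbf{38} (2006), 1316--1328.

\bibitem{CM} A.~Chiarini and P.~Mathieu,
\emph{Singular weighted Sobolev spaces and diffusion processes: an example (due to
V.~V.~Zhikov)}, arXiv:1802.06592.

\bibitem{DS} S.~Daneri and L.~Sz\'ekelyhidi~Jr.,
\emph{Non-uniqueness and h-principle for H\"older-continuous weak solutions of the
Euler equations}, Arch. Ration. Mech. Anal. \textbf{224} (2017), 471--514.

\bibitem{FP} A.~Fannjiang and G.~Papanicolaou,
\emph{Convection enhanced diffusion for periodic flows}, SIAM J. Appl. Math.
\textbf{54} (1994), 333--408.

\bibitem{GKPZ} N.~A.~Gusev, M.~V.~Korobkov, E.~Yu.~Panov and K.~Yu.~Zamana,
\emph{On flows generated by square-integrable vector fields}, arXiv:2609.03831.

\bibitem{HK} T.~Horsin and P.~I.~Kogut,
\emph{Optimal $L^2$-control problem in coefficients for a linear elliptic
equation}, arXiv:1306.2513.

\bibitem{RS} M.~Reed and B.~Simon,
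\emph{Methods of Modern Mathematical Physics II: Fourier Analysis,
Self-Adjointness}, Academic Press, 1975.

\bibitem{St} G.~Stampacchia,
\emph{Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre
\`a coefficients discontinus}, Ann. Inst. Fourier \textbf{15} (1965), 189--258.

\bibitem{Su} M.~D.~Surnachev,
\emph{On the uniqueness of a solution to a stationary convection-diffusion
equation with a generalized divergence-free drift}, arXiv:1706.00389.

\bibitem{Zh} V.~V.~Zhikov,
\emph{Remarks on the uniqueness of a solution of the Dirichlet problem for
second-order elliptic equations with lower-order terms}, Funct. Anal. Appl.
\textbf{38} (2004), 173--183.

\end{thebibliography}

\end{document}
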